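# The Intractability of Option Transfer in Lifelong Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent facing many related tasks can learn each of them much faster if it knows a small set of options that serves them all. Brunskill & Li (2014) showed that such a set can be found when computation is free, and asked for efficient algorithms with strong guarantees. We show that neither option discovery nor any other efficient form of transfer can provide such guarantees. Fix any $\beta>0$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, every polynomial-time lifelong learner has sample complexity above $S^{1-\beta}A/(\epsilon^2(1-\gamma)^3)$ on some distribution of tabular tasks where options achieve $\tilde O(S^{\beta}A/(\epsilon^2(1-\gamma)^3))$. This holds even if the learner is given the task distribution. Under a quasi-polynomial version of the assumption, the lower bound rises to $\Omega(SA/(\epsilon^2(1-\gamma)^3))$, which is the minimax rate for learning with no prior experience. We also obtain near-optimal inapproximability results for option discovery itself.

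## 1. Introduction

Much of the appeal of lifelong learning lies in the reuse of skills. An agent that has solved many tasks should notice which behaviors keep working, and should confine its later exploration to them. In reinforcement learning (RL), such behaviors are usually modeled as options (Sutton et al., 1999).

Brunskill & Li (2014) made this intuition precise. They bounded the sample complexity of RL in terms of the available state–option pairs, and showed that a good option set can be identified from past tasks. Their guarantee ignores the cost of searching for that set. For practical use they proposed a greedy heuristic, and left approximation algorithms with strong bounds as an open problem. A recent survey still lists such a guarantee as missing (Klissarov et al., 2025).

There were two reasons for optimism. The search resembles set cover, where greedy selection loses only a logarithmic factor, and this approach does work for bandits (Azizi et al., 2022). Moreover, an agent need not find the options in order to benefit from their existence. It could transfer a prior, a model or a learned exploration strategy instead. The underlying question is therefore broader: *if a few options would make new tasks easy, can some efficient agent make them easy?*

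We answer this question negatively, through three contributions. First, we show that it is hard to tell whether an agent in a known environment can stay within a tiny set of states, or cannot stay within even a very large one (Theorem 1). Second, we deduce that efficient lifelong learners, whatever they transfer, can gain almost nothing over learning from scratch in the worst case (Theorem 2). A nearly linear dependence on the number of states remains even when one fixed action sequence is optimal in every task (Theorem 3). Third, we settle the approximation problem. Under the stronger of our two assumptions, no efficient algorithm can guarantee more than a constant-factor improvement over keeping every primitive action (Theorem 4).

All of these results rest on worst-case complexity assumptions. No cryptographic or average-case conjecture is needed.

## 2. Background and Setting

A task is a Markov decision process (MDP) with $S$ states, $A$ actions, a start state, rewards in $[0,1]$ and discount $\gamma$. We write $\Lambda=1/(1-\gamma)$, and $\log$ has base two. Quasi-polynomial time means time $2^{\log^{O(1)}n}$, and $\mathsf{BPQP}$ is the corresponding analogue of $\mathsf{BPP}$. Algorithms may sample from rational distributions, since simulating this with fair coins introduces negligible error.

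An option consists of an initiation set, a deterministic Markov policy and a termination set. A *one-step option* is a primitive action made available in some states. An option set must offer an option at the start state and wherever one of its options can end. Its *size* is its number of state–option pairs. It is *$\epsilon$-optimal* for a task if the best policy over the options loses at most $\epsilon$ at every initiation state, as in Section 4 of Brunskill & Li (2014).

Tasks are drawn from a distribution $\nu$. To make our lower bounds stronger, we give the learner all the past experience it has time to read.

**Definition 1** *A lifelong learner is a randomized algorithm that receives the problem parameters and the code of a polynomial-time sampler of complete task descriptions from $\nu$. It then acts in a fresh, unknown task $M\sim\nu$. It runs in (quasi-)polynomial time if the time spent before its $t$-th action is (quasi-)polynomial in $t,S,A,\Lambda,1/\epsilon$ and the input length.*

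We do not impose the diameter and minimum-probability assumptions of Brunskill & Li. Their purpose is to supply accurate and representative models of past tasks, which this learner gets for free.

**Definition 2** *Let $\mathcal F_t$ consist of $M$ and the history up to the state $s_t$. The loss $\ell_t$ is $V^*_M(s_t)$ minus the learner's expected discounted return from step $t$, given $\mathcal F_t$. The learner has sample complexity $B$ on $\nu$ if, with probability at least $0.9$ over the task and the interaction, at most $B$ steps have $\ell_t\ge\epsilon$.*

This is the sample complexity of exploration (Kakade, 2003), charged only on the new task. Complete proofs of our results appear in Sections 8–10.

## 3. The Hardness of Confining Exploration

One way in which options speed up learning is by keeping the agent away from most states. We isolate this effect in a problem that has no rewards and no unknown parameters.

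**Definition 3** *A maze of depth $H$ is a directed graph with layers $0,\dots,H$ and a single entrance in layer $0$. The $N$ vertices of layer $H$ are its exits. Every other vertex has two edges into the next layer, and is marked to say whether the agent or a fair coin chooses between them. The maze is*

- *$k$-confinable if some deterministic Markov policy can reach at most $k$ vertices;*
- *$p$-evasive if, for every set $T$ of at most $pN$ exits, every strategy ends outside $T$ with probability at least $p$.*

*Strategies may be randomized, history-dependent and computationally unbounded.*

**Theorem 1** *There are deterministic reductions that map a CNF formula to a maze and numbers $k,p$, such that satisfiable formulas give $k$-confinable mazes and unsatisfiable formulas give $p$-evasive mazes. The maze has $N$ exits, at most $2N$ other vertices and depth at most $\log^2N$. Both $N$ and $1/p$ are powers of two, and $N$ is at least the length of the formula. Either of the following can be achieved.*

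*(a) For any fixed $\beta>0$: polynomial time, with $k\le N^\beta$ and $p\ge N^{-\beta}$.*

*(b) Quasi-polynomial time, with $k\le 2^{O((\log N)^{4/5}\log\log N)}$ and $p=1/4$.*

In both constructions, the exits record hashes of a truth assignment, computed with short seeds. An agent that knows a satisfying assignment can use it on every visit. Its hashes then depend only on the seeds, so it reaches few exits. If the formula is unsatisfiable, the agent must adapt its answers to the clauses it is shown, and this adaptation is visible in the hashes.

The difficulty is that a vertex can store only a tiny part of an assignment, while the agent sees and remembers everything. In (a), a long fingerprint binds the agent to one of the few assignments compatible with $T$. In (b), each hash seed is drawn only after the agent has committed to the value being hashed.

## 4. Lifelong RL with Bounded Computation

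### 4.1. Setup

Our main lower bound holds on distributions that appear well suited to option transfer.

**Definition 4** *A distribution $\nu$ is $k$-favorable if:*

1. *its tasks share a state-dependent reward function, and each state–action pair has at most two possible successors, which are the same in all tasks;*
2. *some set of one-step options with at most $k$ initiation states is $0$-optimal for every task.*

For MDPs with known state-dependent rewards and two known successors per pair, the algorithm of Lattimore & Hutter (2012) has sample complexity $\tilde O(SA\Lambda^3/\epsilon^2)$. They also show that this rate is minimax optimal up to logarithmic factors. On a $k$-favorable distribution, their algorithm therefore achieves

$$
\tilde O\!\left(\frac{SA}{\epsilon^2(1-\gamma)^3}\right)\ \text{from scratch},\qquad
\tilde O\!\left(\frac{kA}{\epsilon^2(1-\gamma)^3}\right)\ \text{given the options}. \tag{1}
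$$

### 4.2. Lifelong Sample Complexity

The main result says that an efficient learner is held near the first of these rates, even if it is told $k$.

**Theorem 2** *Let $A\ge2$, $\Lambda\ge\log^2S$ and $1/\epsilon$ be polynomially bounded functions of $S$, computable in time polynomial in $S$.*

*(a) Fix $\beta\in(0,1)$ and suppose $\epsilon(1-\gamma)\le S^{-\beta}$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time lifelong learner has sample complexity*
$$\frac{S^{1-\beta}A}{\epsilon^2(1-\gamma)^3}$$
*on all $S^\beta$-favorable distributions, for all large $S$.*

*(b) There is an absolute constant $c>0$ such that the following holds when $\epsilon(1-\gamma)\le c$. Unless $\mathsf{NP}\subseteq\mathsf{BPQP}$, no quasi-polynomial-time lifelong learner has sample complexity*
$$\frac{c\,SA}{\epsilon^2(1-\gamma)^3}$$
*on all $2^{(\log S)^{5/6}}$-favorable distributions, for all large $S$.*

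In case (b), the options improve the rate in Equation 1 by a factor of $S^{1-o(1)}$. An efficient learner cannot guarantee more than a polylogarithmic improvement.

The assumption in (a) is necessary for discovery to be hard. There are at most $2^{SA}$ sets of one-step options. With high probability, then, any such set that is optimal on $O(SA)$ sampled tasks is optimal on $99\%$ of future tasks. Optimality can be checked by linear programming, so finding such a set with $k$ initiation states is an $\mathsf{NP}$ search problem.

**The tasks.** Given a maze from Theorem 1, we build an MDP whose states are its vertices and two states $\oplus,\ominus$. Unused states bring the total to $S=4N$. The start state is $\ominus$. The reward is $1$ in $\oplus$ and $0$ elsewhere. The transitions are as follows.

- In $\oplus$ and $\ominus$, the agent stays put with probability $\gamma$ and otherwise moves to the entrance.
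- At a vertex controlled by the agent, the parity of the action selects the edge. At a coin vertex, the action is ignored.
- At an exit $y$, action $a$ leads to $\oplus$ with probability $\frac12+\Delta\,\mathbb I(a=\theta_y)$, and otherwise to $\ominus$.

Under $\nu$, the actions $\theta_y$ are independent and uniform. Every route through the maze is optimal, so a $k$-confinable maze gives a $(k+2)$-favorable distribution: keep the confining policy inside the maze, and all actions at the exits it reaches.

Suppose that

$$p^2N\ge128,\qquad \epsilon\le2^{-26}p^3\Lambda, \tag{2}$$

and set

$$\Delta=\frac{2^{19}\epsilon}{p\Lambda},\qquad R=\left\lfloor\frac{Ap^4}{2^{14}\Delta^2}\right\rfloor,\qquad J=pNR .$$

Then $\Delta\le p^2/128$ and $R\ge1$.

An action at an exit $y$ is a *pull*, and it is *wrong* if it differs from $\theta_y$. The interaction splits into *rounds*, each consisting of a wait in $\oplus$ or $\ominus$, a passage through the maze and a pull. A round is *regular* if its wait lasts between $\Lambda/2$ and $2\Lambda$ steps. Let $X$ count the regular rounds, among the first $J$ rounds, that end in a wrong pull.

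The next two lemmas show that $X$ distinguishes a fast learner from any learner placed in an evasive maze.

**Lemma 1** *If the learner has sample complexity $\Lambda pJ/320$ on $\nu$, then $\Pr(X\ge pJ/80)\le0.16$.*

**Lemma 2** *If the maze is $p$-evasive, then every learner has $\Pr(X\ge pJ/80)\ge0.3$.*

A reduction can observe $X$ by simulating the learner, and so decide satisfiability. It never inspects what the learner has stored. This is why Theorem 2 covers every form of transfer.

### 4.3. A Single Shared Option

The option sets above grow slowly with $S$. If tasks may differ in their successor states, hardness appears already for a set of size one.

**Theorem 3** *Fix $\beta\in(0,1)$ and $d\ge0$, and let $A=2$ and $\epsilon=1/100$. Consider the distributions for which a single state–option pair, executing a fixed action sequence, is $0$-optimal for every task. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time lifelong learner has sample complexity $O(S^{1-\beta}\Lambda^{d})$ on all of them.*

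An agent given this option has sample complexity zero.

## 5. Option Discovery

We now turn to the optimization problem that prompted the open question. The input is an explicit list of tasks, and the goal is a small option set that is $\epsilon$-optimal for all of them. The options in the output may be of any length.

**Theorem 4** *The following hold for lists of $3S$ tasks with two actions and $\Lambda=\log^2S$, where $\epsilon$ is part of the input.*

*(a) Fix $\beta\in(0,1)$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm finds an $\epsilon$-optimal set of size at most $S^{1-\beta}$ whenever a $0$-optimal set of size at most $S^\beta$ exists.*

*(b) Unless $\mathsf{NP}\subseteq\mathsf{BPQP}$, no randomized quasi-polynomial-time algorithm finds an $\epsilon$-optimal set of size at most $S/1024$ whenever a $0$-optimal set of size at most $2^{(\log S)^{5/6}}$ exists.*

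Keeping all primitive actions gives size $2S$, so the threshold in (b) is optimal up to a constant factor.

The gaps carry over to the sample-complexity bound that Brunskill & Li seek to minimize (their Equation 1). Apart from a common factor, every state–option pair contributes at least $\Lambda$ to that bound, and each of our one-step pairs contributes $O(\Lambda^3)$. The gaps therefore shrink by a factor of at most $O(\log^4S)$.

## 6. Related Work

Regret bounds for RL with a given option set were developed by Fruit & Lazaric (2017). Efficient discovery is possible with additional structure. Chua et al. (2023) recover a hierarchy under separation and coverage assumptions. Azizi et al. (2022) use greedy selection for bandit tasks with few optimal arms. Theorem 2 shows that, in MDPs, the existence of a small optimal option set is not a sufficient assumption on its own.

The closest hardness result is that of Jinnai et al. (2019), who show that choosing options to minimize *planning time* is hard, even approximately. Mahmud et al. (2013) prove hardness of clustering MDPs for transfer, and Funke et al. (2020) study the hardness of finding small witnessing subsystems. These results concern the construction of a particular object, and do not bound the sample complexity of arbitrary learners. Malik et al. (2021) give query lower bounds for meta-RL, whereas our obstacle is computational.

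Representation-independent hardness of learning usually relies on average-case assumptions, as in the work of Golowich et al. (2024) on block MDPs. For supervised learning, there are barriers to using NP-hardness instead (Applebaum et al., 2008). Our argument uses a feature that supervised learning lacks: an agent that knows the task distribution must still compute how to explore.

Several ingredients come from earlier work. Umans (1999) used dispersers to obtain polynomial inapproximability gaps. Selecting one member of a list by a random fingerprint is familiar from list decoding (Guruswami, 2003). Construction (b) draws on the hash trees of Naor & Yung (1989), and on Kilian's (1992) combination of hash trees with probabilistically checkable proofs. The $\oplus/\ominus$ gadget follows Strehl et al. (2009) and Lattimore & Hutter (2012). Theorem 3 builds on the hidden-clause reduction for unobserved MDPs (Papadimitriou & Tsitsiklis, 1987).

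## 7. Future Work and Conclusions

Two questions remain. We do not know whether the constant-factor bound of Theorem 2(b) holds for polynomial-time learners assuming only $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Also, each of our tasks has many optimal policies, so solving past tasks does not reveal the shared one. It would be useful to know whether discovery becomes tractable when near-optimal behavior is essentially unique.

We have shown that the statistical benefit of options can be almost entirely out of reach of efficient agents, even in tabular tasks drawn from a known distribution. Any general guarantee for efficient skill transfer must assume more than the existence of good skills.

## 8. Further Details for Section 3

### 8.1. Tools

We use three published results. Part (a) of Theorem 1 needs only the first. Distances between distributions are in total variation.

**Fact 1** (Guruswami et al., 2009) *Let $q$ and $h$ be powers of two, and let $E$ be irreducible of degree $d$ over $\mathbb F_q$. View $w\in\mathbb F_q^d$ as a polynomial of degree less than $d$. For $z\in\mathbb F_q$, define*
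$$\Gamma_z(w)=\big((w^{h^i}\bmod E)(z)\big)_{i=0}^{t-1}\in\mathbb F_q^t .$$
*Every set $\mathcal X\subseteq\mathbb F_q^d$ of size at most $h^t$ satisfies $\mathbf E_z|\Gamma_z(\mathcal X)|\ge(1-dht/q)|\mathcal X|$, where $z$ is uniform.*

These maps can be constructed and evaluated in deterministic polynomial time. They are additive, because squaring is additive in characteristic two.

**Fact 2** (Guruswami et al., 2009) *For $D\ge2b$ and $\eta>0$, there is a polynomial-time map $\mathrm{Ext}$ from a $D$-bit input and an $O(\log(D/\eta))$-bit seed to $b$ bits with the following property. If no input has probability above $2^{-2b}$, and the seed is uniform and independent, then the output is within $\eta$ of uniform.*

**Fact 3** (Arora et al., 1998) *There are a constant $\rho>0$ and a polynomial-time map from CNF formulas to 3CNF formulas that preserves satisfiability. If the input is unsatisfiable, every assignment violates at least a $\rho$ fraction of the output clauses.*

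We may assume that our formula has $n=2^m$ variables and $n$ clauses, each listing four literals, and that $m$ is large. To arrange this, repeat literals, add unused variables and repeat the clause list cyclically. The violated fraction falls by at most a factor of two. We identify the variables with the leaves of a complete binary tree of height $m$.

**Lemma 3** *Suppose maps $g_z$ satisfy $\mathbf E_z|g_z(\mathcal X)|\ge(1-\eta/2)L$ for all sets $\mathcal X$ of size $L$. Let $T_z$ be sets of size at most $\eta L/2$. Then fewer than $L$ points $x$ have $\Pr_z(g_z(x)\in T_z)>\eta$.*

**Proof** Suppose $\mathcal X$ consists of $L$ such points. For each $z$, at most $|T_z|+L-|g_z(\mathcal X)|$ of them map into $T_z$. Averaging over $z$ gives $\eta L<\eta L/2+\eta L/2$, a contradiction. □

### 8.2. Building Mazes from Blocks

A *block* is a program with a clock and an $\omega$-bit work register. At each step it reads one bit, from the agent or from a coin, and updates the register deterministically. After a fixed number of steps, idling if necessary, it produces a $b$-bit output.

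Choose $C$ such that $C$ runs of the block take at most $2^\omega$ steps. The maze runs the block $C$ times. After each run it appends the output to an output register and clears the work register. Finally, it appends $2\omega$ coin flips. Its vertices are all possible combinations of time and register contents.

There are $N=2^{Cb+2\omega}$ exits. The runs account for at most $2^\omega2^{Cb+\omega}=N$ vertices, and the final phase for fewer than $N$ further non-exit vertices. Suppose a policy that depends only on the clock and the work register can produce at most $a$ different block outputs. The same count shows that the maze is $k$-confinable for

$$k=3\cdot2^{2\omega}a^C. \tag{3}$$

### 8.3. Proof of Theorem 1(a)

Fix a large integer $t$. The constants hidden in this subsection do not depend on $t$. Apply Fact 1 with $d=n$, $q=n^t$ and $h=n^{t-2}$, so that $dht/q=t/n\le1/4$. Block outputs lie in $\mathbb F_q^t$, so $b=t^2m$.

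For a tree node $v$, let $W_v\subseteq\mathbb F_2^n$ be the strings supported on the leaves below $v$. For $\sigma\in\mathbb F_{2^{5b}}$, define the additive fingerprint $F(w)=\sum_{i=1}^nw_i\sigma^i$.

A *position* is a tuple $(v,f,\lambda,u)$. Here $f\in\mathbb F_{2^{5b}}$, $u\in\mathbb F_q^t$, and $\lambda$ is either some $\Gamma_z$ or a coordinate map $w\mapsto(w_x,0,\dots,0)$. A string $w$ *matches* the position if $F(w)=f$ and $\lambda(w)=u$.

**The block.** Coins choose $\sigma$, and the agent then writes $f$. Coins choose a clause, and the agent names one of its literals. Let $(\lambda,u)$ express that this literal is true. Starting with $v$ at the root, repeat the following two steps.

1. With probability $1/2$, *refresh*: coins choose $z$, the map $\lambda$ becomes $\Gamma_z$, and the agent writes a new $u$. After a refresh, with probability $1/2$, output $u$ and halt.
2. If $v$ has children $v_0,v_1$, the agent writes decompositions $f=f_0+f_1$ and $u=u_0+u_1$. A coin chooses $i$, and the position becomes $(v_i,f_i,\lambda,u_i)$. If $v$ is a leaf, halt. In that case output $0$ if some string in $W_v$ matches, and a uniformly random value otherwise.

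The block has $\omega=\Theta(b)$ and takes $O(mb)$ steps.

**Satisfiable formulas.** The agent fixes a satisfying assignment and names a true literal. At each node, it answers according to the restriction of the assignment to that node. Every leaf test passes, so the output is $0$ or a hash of one of the $2n-1$ restrictions. Hence $a\le2nq$.

**Unsatisfiable formulas.** Let $L=h^t$.

**Lemma 4** *For every $T\subseteq\mathbb F_q^t$ with $|T|\le L/4$, every strategy produces a block output outside $T$ with probability at least $n^{-6}$.*

**Proof** Call such an output an *escape*. Define
$$G=\{w\in\mathbb F_2^n:\Pr\nolimits_z(\Gamma_z(w)\in T)>1/2\}.$$
Lemma 3 gives $|G|<L$. Let $G'$ be the union of $G$, the sumset $G+G$, and the strings of weight at most one. Then $|G'|\le2^{2b}$. Two distinct strings have the same fingerprint for at most $n$ values of $\sigma$. So $F$ is injective on $G'$ with probability at least $1-n2^{-b}\ge1/2$. Fix such a $\sigma$.

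Put $G_v=G\cap W_v$. Put $G_v^+=G_{v_0}+G_{v_1}$ if $v$ is internal, and $G_v^+=W_v$ if $v$ is a leaf. Both sets lie in $G'$. We prove two claims together, by induction on the height $j$ of $v$.

(i) If no string in $G_v^+$ matches when step 2 begins, the escape probability is at least $\frac12 16^{-j}$.

(ii) If no string in $G_v$ matches when step 1 begins, the escape probability is at least $16^{-j-1}$.

For (i) at a leaf, the output is uniform and misses $T$ with probability at least $1/2$. At an internal node, suppose both child positions were matched by strings in $G_{v_0}$ and $G_{v_1}$. By additivity, their sum would be a match in $G_v^+$. So some child satisfies the hypothesis of (ii), and it is chosen with probability $1/2$.

For (ii), first suppose no string in $G_v^+$ matches. With probability $1/2$ there is no refresh, and (i) applies.

Otherwise, some $w\in G_v^+$ matches, and by hypothesis $w\notin G$. With probability at least $1/4$, there is a refresh with $\Gamma_z(w)\notin T$. If the agent now writes $u\notin T$, it escapes with probability at least $1/2$. If it writes $u\in T$, then $w$ no longer matches. No other string in $G_v^+$ has fingerprint $f$, so with probability $1/2$ the block continues and (i) applies. In every case the escape probability is at least $\frac18\cdot\frac12 16^{-j}$, which proves (ii).

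At the root, at most one string of $G$ has the fingerprint $f$. This string, if it exists, is determined before the clause is drawn, and it violates that clause with probability at least $1/n$. So the hypothesis of (ii) holds at the root with probability at least $1/n$. The overall escape probability is at least $\frac1{2n}16^{-m-1}\ge n^{-6}$. □

Over $C$ runs, any set of fewer than $(L/4)^C$ output sequences is avoided with probability at least $n^{-6C}$. Indeed, fewer than $L/4$ first outputs have $(L/4)^{C-1}$ or more continuations in the set. Apply Lemma 4 to those first outputs, and induct on $C$.

Take $C=t$ and $p=n^{-3t^2}$, and let $T$ be a set of at most $pN$ exits. Consider the output sequences for which at least half of the final coin strings lead into $T$. For large $n$, their number is at most
$$2p\,2^{tb}<n^{-2t^2}4^{-t}2^{tb}=(L/4)^t.$$
So $T$ is avoided with probability at least $n^{-6t}/2\ge p$.

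Finally, $\log N=\Theta(t^3m)$, while $\log(1/p)$ and, by Equation 3, $\log k$ are $O(t^2m)$. The depth is $O(t^3m^2)$. For large enough $t$, these give $k\le N^\beta$, $p\ge N^{-\beta}$ and depth at most $\log^2N$. The maze can be written down in time $n^{O(t^3)}$. □

### 8.4. Proof of Theorem 1(b)

Start from the formula given by Fact 3, and set
$$\alpha=\rho/8,\qquad r=m^2,\qquad C=m^3,\qquad \eta=2^{-\lceil5\log m\rceil},\qquad b=\lfloor\alpha r/3\rfloor .$$
Let $q$ be the least power of two with $q\ge8r^3/\eta$, and let $\Sigma=\mathbb F_q^r$. Fact 1 with $h=2$, $t=r$ and $d=2r$ gives maps $\Gamma_z:\Sigma^2\to\Sigma$. On sets of size at most $2^r$, they lose an expected fraction of at most $\xi=\eta/(2r)$. Let $\Gamma_z^{r}$ apply the same map $\Gamma_z$ to each of $r$ pairs.

**Lemma 5** *If $\mathcal X\subseteq(\Sigma^2)^r$ and $|\mathcal X|\le2^r$, then $\mathbf E_z|\Gamma_z^r(\mathcal X)|\ge(1-\eta/2)|\mathcal X|$.*

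**Proof** Arrange $\mathcal X$ in a prefix tree of depth $r$. At each node, order the children by their numbers of descendants in $\mathcal X$, say $n_1\ge\dots\ge n_s$, and put $n_{s+1}=0$. Call a child *shadowed* if its symbol has the same image under $\Gamma_z$ as the symbol of an earlier child.

By Fact 1, the expected number of shadowed children among the first $i$ is at most $\xi i$. Summation by parts gives
$$\sum_i n_i\Pr(\text{child } i\text{ is shadowed})\le\sum_i(n_i-n_{i+1})\,\xi i=\xi\sum_in_i .$$
Summing over all nodes, the expected number of elements of $\mathcal X$ that pass through a shadowed child is at most $r\xi|\mathcal X|$. Any two of the remaining elements have different images in the first coordinate where they differ. □

**The block.** Regard the bits $0,1$ as two elements of $\Sigma$.

1. For $j=1,\dots,r$, coins choose a clause, and the agent writes a truth value for each of its four literals. If all four are false, the first is changed to true. Coins then choose one of the four. *Track* $j$ is placed at that literal's variable $x_j$, and is labeled with the implied value $u_j$ of the variable.
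2. For $i=1,\dots,m$, the agent writes, for every track, a label in $\Sigma$ for the sibling of its current node. Each track now has a left and a right label. Coins then choose one seed $z_i$, which is stored. Each track moves to its parent node and takes as its label the image of its pair under $\Gamma_{z_i}$.
3. Apply $\mathrm{Ext}$, with error $\eta$ and a fresh seed, to the $r$ labels at the root. Output the resulting $b$ bits.

The block has $\omega=\Theta(m^4\log m)$ and takes $O(m^5\log m)$ steps. Thus $\log N=\Theta(m^5)$, the construction takes quasi-polynomial time, and the depth is $O(m^8\log m)\le\log^2N$.

**Satisfiable formulas.** Label the leaves with a satisfying assignment, and each node at height $i$ with the image of its children's labels under $\Gamma_{z_i}$. The agent can answer according to this labeling, because the siblings requested at stage $i$ depend only on $z_1,\dots,z_{i-1}$. The output is then a function of the seeds alone, so $a\le2^{O(m\log m)}$. Equation 3 gives $k\le2^{O(m^4\log m)}$, as required.

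**Unsatisfiable formulas.** Fix any strategy. For random variables $U$ and $K$, let $\mathrm{hit}_L(U\mid K)$ be the maximum of $\Pr(U\in T_K)$ over all families of sets $T_K$ of size at most $L$.

Let $U_i$ be the tuple of labels at height $i$. Let $K_i$ consist of the nodes carrying those labels and the seeds $z_1,\dots,z_i$. Put $L_i=2^{\lfloor\alpha r\rfloor}(\eta/2)^i$. For large $m$, these are integers between $2^{2b+1}$ and $2^r$. We claim that

$$\mathrm{hit}_{L_i}(U_i\mid K_i)\le(i+1)\eta,\qquad i=0,\dots,m. \tag{4}$$

*Base case.* Whatever the past, $x_j$ has a fixed distribution $\mu$. Let $P_j$ be the law of $(x_j,u_j)$ given the earlier pairs. Any fixed assignment $w$ violates the chosen clause with probability at least $\rho/2$. In that event, a literal declared true is selected with probability at least $1/4$. Hence $P_j(u_j=w_{x_j})\le1-\alpha$. Maximizing over $w$ gives
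$$\sum_{x,u}\frac{P_j(x,u)^2}{\mu(x)}\le\sum_x\max_uP_j(x,u)\le1-\alpha,$$
where the sums range over the support of $\mu$. Applying this for $j=r,\dots,1$ yields
$$\sum_{\mathbf x,\mathbf u}\frac{\Pr(K_0=\mathbf x,\,U_0=\mathbf u)^2}{\mu^{\otimes r}(\mathbf x)}\le(1-\alpha)^r .$$
By Cauchy–Schwarz, $\mathrm{hit}_{L_0}(U_0\mid K_0)\le\sqrt{L_0(1-\alpha)^r}\le(2/e)^{\alpha r/2}\le\eta$.

*Inductive step.* Let $Y$ be the tuple of pairs at stage $i$, and let $K'$ be $K_i$ with $z_i$ omitted. Then $K'$ is a function of $K_{i-1}$, and $U_{i-1}$ is a function of $(K_{i-1},Y)$. A family of lists for $Y$ therefore gives a family of lists for $U_{i-1}$, so
$$\mathrm{hit}_{L_{i-1}}(Y\mid K')\le\mathrm{hit}_{L_{i-1}}(U_{i-1}\mid K_{i-1})\le i\eta .$$
Fix sets $T_{K',z}$ of size at most $L_i$. By Lemmas 3 and 5, for each $K'$ fewer than $L_{i-1}$ values of $Y$ satisfy $\Pr_z(\Gamma_z^r(Y)\in T_{K',z})>\eta$. The probability that $Y$ takes such a value is at most $i\eta$. The seed $z_i$ is independent of $(K',Y)$, so all other values together contribute at most $\eta$. This proves Equation 4.

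Fewer than $L_m$ values of $U_m$ have probability above $1/L_m$. By Equation 4, their total mass is at most $(m+1)\eta\le1/2$. Conditioning on the other values moves the law by at most $(m+1)\eta$, and leaves no probability above $2/L_m\le2^{-2b}$. By Fact 2, the block output is within $(m+2)\eta$ of uniform.

This holds conditionally on any earlier history. The exit is therefore within $C(m+2)\eta\le1/8$ of uniform, and the maze is $\frac14$-evasive. □

## 9. Further Details for Section 4

All exits have the same optimal value, and hence so do all vertices within any one layer. Also, $V^*(\oplus)-V^*(\ominus)=1/(1-\gamma^2)$. The only suboptimal actions are thus wrong pulls, and each has gap
$$g=\frac{\gamma\Delta}{1-\gamma^2}\ge\frac{\Delta\Lambda}{3}.$$
Telescoping the Bellman equation gives
$$\ell_t=g\,\mathbf E\Big[\sum_{u\ge t}\gamma^{u-t}\,\mathbb I(\text{wrong pull at step }u)\ \Big|\ \mathcal F_t\Big].$$
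A regular round lasts at most $3\Lambda$ steps, and $\gamma^{3\Lambda}\ge1/64$. Therefore

$$\ell_t\ge\frac{\Delta\Lambda}{192}\Pr(\text{the current round is regular and ends in a wrong pull}\mid\mathcal F_t). \tag{5}$$

Waiting times are geometric with mean $\Lambda$. Whatever happened in earlier rounds, a round is regular with probability at least $\gamma^{\Lambda/2}-\gamma^{2\Lambda-1}\ge\frac12-e^{-3/2}\ge\frac14$.

### 9.1. Proof of Lemma 1

Write $X=X_1+X_2$, where $X_1$ counts the contributing rounds in which every step has $\ell_t\ge\epsilon$. Each of these rounds has at least $\Lambda/2$ steps. So $X_1\le pJ/160$ with probability at least $0.9$.

In any other round, apply Equation 5 at the first step with $\ell_t<\epsilon$, which is a stopping time. This gives
$$\mathbf E X_2\le \frac{192\,\epsilon J}{\Delta\Lambda}=\frac{192\,pJ}{2^{19}}.$$
By Markov's inequality, $\Pr(X_2\ge pJ/160)\le0.06$. A union bound completes the proof. □

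### 9.2. Proof of Lemma 2

Call a pull *early* if it is among the first $R$ pulls at its exit. During the first $J$ rounds, at most $J/R=pN$ exits receive $R$ pulls. Given the task and the history on arrival at the entrance, the learner's behavior in the maze is a strategy. By evasiveness, each round is regular and ends in an early pull with conditional probability at least $p/4$.

Let $J'=pJ/8$. By a Chernoff bound and Equation 2, there are at least $J'$ such rounds, except with probability $e^{-pJ/32}\le e^{-4}$. Call the pulls of the first $J'$ such rounds *counted*, or all of them if there are fewer. Let $n_{y,a}$ be the number of counted pulls of action $a$ at exit $y$, and let $n_y=\sum_an_{y,a}$.

Fix $y$ and all coordinates of $\theta$ other than $\theta_y$. Stop the interaction after the $R$-th pull at $y$ or after round $J$, whichever comes first. Let $P_a$ be the law of the stopped history when $\theta_y=a$. Let $P_0$ be its law when every action at $y$ leads to $\oplus$ with probability $1/2$. The learner's input is the same in all these cases.

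Let $m_a$ count all pulls of $a$ at $y$ in the stopped history. Since $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+\Delta))\le4\Delta^2$, the chain rule and Pinsker's inequality give
$$\mathrm{TV}(P_0,P_a)\le\sqrt{2\Delta^2\,\mathbf E_0m_a}.$$

The statistic $n_{y,a}-n_y/2$ is determined by the stopped history and lies in $[-R/2,R/2]$. Its average over $a$ is nonpositive, because $A\ge2$. Using $\sum_am_a\le R$ and Jensen's inequality,
$$\frac1A\sum_a\mathbf E_a\Big[n_{y,a}-\frac{n_y}2\Big]\le R\sqrt{\frac{2\Delta^2R}{A}}\le\frac{Rp^2}{80}.$$

Now average over the other coordinates of $\theta$ and sum over $y$. The expected number of correct counted pulls is at most $J'/2+NRp^2/80=0.6J'$. By Markov's inequality, this number is below $0.9J'$ with probability at least $1/3$. Hence $X\ge J'/10=pJ/80$ with probability at least $1/3-e^{-4}>0.3$. □

### 9.3. Proof of Theorem 2

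Since $R\ge Ap^4/(2^{15}\Delta^2)$ and $S=4N$,

$$\frac{\Lambda pJ}{320}\ge2^{-64}p^8\,\frac{SA}{\epsilon^2(1-\gamma)^3}. \tag{6}$$

For (a), apply Theorem 1(a) with exponent $\beta/9$. For (b), apply Theorem 1(b) and take $c=2^{-80}$. In both cases, three things hold for large $S$: Equation 2 is satisfied, the right side of Equation 6 is at least the sample complexity in the theorem, and $k+2$ is at most the favorability parameter in the theorem.

Suppose a learner as in the theorem exists, and enforce its time bound on all inputs. Given a formula, build the maze and the sampler for $\nu$. Neither requires a satisfying assignment. Draw a task, simulate $J$ rounds, and test whether $X\ge pJ/80$.

If the formula is satisfiable, then $\nu$ is favorable, and by Lemma 1 this event has probability at most $0.16$. If it is unsatisfiable, then by Lemma 2 the probability is at least $0.3$.

The simulation has expected length at most $2\Lambda J$. Cutting it off after $200\Lambda J$ steps, which is polynomial in $S$, changes either probability by at most $0.01$. A constant number of repetitions therefore decides satisfiability with bounded error. The running time is polynomial in case (a) and quasi-polynomial in case (b). □

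### 9.4. Proof of Theorem 3

Take a formula with $n$ variables and $n$ clauses, and let $N=n^D$ for a large constant $D$. The task runs in cycles. From the start state, the agent moves to a uniformly random *cell* $y\in[N]$. It then makes $4n$ *passes* of $n$ steps each. Its actions during a pass spell out an assignment.

A task specifies an independent uniform clause for every cell and pass. It also specifies an independent uniform *pad* bit for every cell, pass and step. The state consists of the cell, the pass, the step and one masked bit. This bit is the pad, XORed with the indicator that the earlier actions of the pass have satisfied its clause. For a fixed task, these rules define Markov transitions.

If a pass ends with its clause unsatisfied, the cycle is *lost*, and the agent spends its remaining steps in a corridor with no reward. If all passes succeed, the agent visits a state with reward $1$. It then returns to the start state. Every cycle has $4n^2+2$ steps, and we set $\Lambda=4n^2+2$. The number of states is $S=O(Nn^2)$.

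Let $J=N/8$. For large enough $D$, the supposed sample complexity $O(S^{1-\beta}\Lambda^d)$ is at most $J/10$.

*Satisfiable formulas.* Playing a satisfying assignment in every pass wins every cycle of every task. This is a single option that begins and ends at the start state, so the learner's guarantee applies. At the start of a cycle,
$$\ell_t\ge\gamma^{\Lambda-1}\Pr(\text{the cycle is lost}\mid\mathcal F_t)\ge e^{-1}\Pr(\text{the cycle is lost}\mid\mathcal F_t).$$
Among the first $J$ cycles, the expected number that begin with $\ell_t\ge\epsilon$ is at most $J/10+0.1J$. The expected fraction of lost cycles is therefore at most $0.2+e\epsilon<0.23$.

*Unsatisfiable formulas.* Each of the first $J$ cycles enters a previously unvisited cell with probability at least $7/8$. In such a cell each pad is used once, so the observations during a pass are independent of its clause. The learner's actions during the pass are then also independent of the clause. Given the earlier passes, each pass succeeds with probability at most $1-1/n$. The expected fraction of lost cycles is therefore at least $7/8-e^{-4}>0.85$.

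Estimating this fraction by simulation decides satisfiability in randomized polynomial time. □

## 10. Further Details for Section 5

We prove Theorem 4. Use the mazes of Section 9.3 and the tasks of Section 4.2, with $A=2$, $\Lambda=\log^2S$ and $\epsilon=2^{-26}p^3\Lambda$. The input list consists of $3S$ independent tasks from $\nu$.

If the formula is satisfiable, a $0$-optimal set of size at most $2(k+2)$ exists. Suppose it is unsatisfiable, and let $j=p^2N/16$. We show that, with high probability, no set of size at most $j$ is $\epsilon$-optimal for the whole list.

Fix an option set and a policy over it. Let $P(y,a)$ be the law of the first pull, conditioned on the first round being regular. This law does not depend on $\theta$. Call an exit *light* if its marginal probability $P(y)$ is at most $1/(pN)$. Fewer than $pN$ exits are not light, so by evasiveness the light exits have total mass $\mu\ge p$.

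Let $Z$ be the mass that $P$ assigns to wrong pulls at light exits. As a function of $\theta$, it is a sum of independent terms, and its mean is $\mu/2$. The squared ranges of the terms sum to at most $\mu/(pN)$. Hoeffding's inequality gives
$$\Pr(Z\le\mu/4)\le e^{-\mu pN/8}\le e^{-2j}.$$
When $Z>\mu/4$, Equation 5 shows that the policy loses at least
$$\frac{\Delta\Lambda}{192}\cdot\frac14\cdot\frac p4>\epsilon$$
at the start state.

An option set of size at most $j$ has at most $2^j$ deterministic stationary policies, and one of them is optimal among all policies over that set. The set is thus $\epsilon$-optimal for a random task with probability at most $2^je^{-2j}\le e^{-j}$.

A state–option pair is specified by a state, a policy and a termination set, so there are at most $S4^S$ possible pairs. There are consequently at most $(1+S4^S)^j\le e^{2Sj}$ option sets of size at most $j$. The probability that any of them is $\epsilon$-optimal for all $3S$ tasks is at most $e^{-Sj}$.

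In case (a), $j\ge S^{1-\beta}$ for large $S$. In case (b), $j=S/1024$. Whether a proposed set is $\epsilon$-optimal can be checked in polynomial time, by computing the option models from linear systems and solving the resulting semi-Markov decision processes by linear programming. Running the supposed discovery algorithm and checking its output therefore decides satisfiability with bounded error. □
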